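# OPTIMAL SPHERICAL SAMPLING SCHEMES WITH WEIGHTS OF ARBITRARY SIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The error of the Nucleator with twelve rays through the vertices of an icosahedron can be bounded by a Sobolev worst-case error. We ask whether other directions and weights give a smaller worst-case error, and show that they do not. For $n\ge2$, $N\ge3$ and $s>(n-1)/2$, an explicit lower bound is proved for integration on $S^{n-1}$ under the norm $\|(1-\Delta)^{s/2}f\|_{L^2}$. It covers all rules with $N$ nodes and real weights, even if they also use gradients at these nodes and any number of further nodes with negative weights. The bound is attained only by equally weighted sharp configurations, and is attained whenever one with $N$ points exists. Examples are the icosahedron and the minimal vectors of the $E_8$ and Leech lattices. The proof extends the universal optimality of sharp configurations from positive to real weights. We also show that, for every ellipsoid centred at the reference point, the six icosahedral axes minimize the Nucleator variance among all unbiased, weighted, randomly rotated systems of six lines.

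**Keywords:** Bayesian quadrature; Nucleator; Spherical designs; Stereology; Universal optimality.

## 1. INTRODUCTION

We study the choice of nodes and weights when the integral

$$I(f)=\int_{S^{n-1}}f(x)\,\mathscr H^{n-1}(dx)\tag{1.1}$$

is estimated by a finite sum

$$Q(f)=\sum_{x\in X}w_xf(x),\qquad X\subset S^{n-1},\quad w_x\in\mathbb R.\tag{1.2}$$

In stereology this problem arises from the *Nucleator* (Gundersen, 1988). A body $K$ that is star-shaped about the origin, with radial function $\rho_K$, has volume $V(K)=I(\rho_K^n)/n$, and each node is the direction of a measured ray.

Dare (2026) treats $X$ as given and chooses the weights that minimize the worst-case error in a Sobolev space $\mathbb H^s$. These are the Bayesian weights $W_*^s(X)$, or the normalized weights $W_0^s(X)$ if constants must be integrated exactly. The worked example in $\mathbb R^3$ is the regular icosahedron. We ask whether this example is in fact the best one: *can any twelve directions, with any real weights, have a smaller worst-case error?*

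The answer is no, for every $s>1$, and the icosahedron is the only minimizer. More generally, Corollary 2.5 gives a lower bound for all $n\ge 2$ and $N\ge3$, and identifies the rules attaining it as the equally weighted sharp configurations. Only nodes with a positive weight need to be counted, and gradients at the counted nodes may be used without charge.

For equal weights, the problem is one of energy minimization. Cohn and Kumar (2007) proved that sharp configurations minimize every absolutely monotone energy. Boyvalenkov *et al.* (2016) obtained corresponding bounds for all $N$, and Borodachov *et al.* (2024) treated positive weights. These linear programming arguments discard terms whose sign is known only when the weights are positive. They therefore do not cover Bayesian quadrature, whose weights can be negative (Karvonen *et al.*, 2019).

For real weights, Hesse and Sloan (2005) and Hesse (2006) proved lower bounds of the optimal order in $N$. Exactly optimal rules are classical on the circle for classes of integer smoothness (Motornyi, 1974; Zhensykbaev, 1981), but the methods are one-dimensional. Our interest is in $n\ge3$, where we know of no earlier exact solution for $\mathbb H^s$ beyond elementary cases with very few nodes.

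The proof replaces the pointwise step of linear programming by a trace inequality for projections. This idea is closest to the Schur product technique of Vybíral (2020), Hinrichs *et al.* (2021) and Krieg and Vybíral (2023). The new observation is that, for an absolutely monotone kernel, the entire remainder in the linear programming argument satisfies such an inequality with no loss.

Section 2 proves the lower bound and characterizes equality. Section 3 returns to the Nucleator. There we show that the icosahedral error constant cannot be improved by deterministic adaptive or nonlinear procedures, and we find rotational designs of minimal variance for ellipsoids observed from the centre and for prolate spheroids observed from a focus.

## 2. LOWER BOUNDS IN A DETERMINISTIC FRAMEWORK

Let $n\ge2$ and $\omega=I(1)$. Let $\mu$ be the distribution of $x\cdot y$ for fixed $x$ and uniform $y$ on $S^{n-1}$; its density is proportional to $(1-t^2)^{(n-3)/2}$. Let $Y_{k,j}$, $1\le j\le N_{k,n}$, be a real orthonormal basis of the spherical harmonics of degree $k$, so that $-\Delta Y_{k,j}=\lambda_kY_{k,j}$ with $\lambda_k=k(k+n-2)$. The Legendre polynomials $P_k$ of dimension $n$ satisfy $P_k(1)=1$ and

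$$\sum_jY_{k,j}(x)Y_{k,j}(y)=\frac{N_{k,n}}{\omega}P_k(x\cdot y),\qquad \int P_kP_l\,d\mu=\frac{\delta_{kl}}{N_{k,n}};\tag{2.1}$$

see Atkinson and Han (2012). For $s>(n-1)/2$, the space $\mathbb H^s$ with norm $\|(1-\Delta)^{s/2}f\|_{L^2}$ has the continuous reproducing kernel $\Phi_s(x\cdot y)$, where

$$\Phi_s=\sum_{k\ge0}\phi_kP_k,\qquad \phi_k=(1+\lambda_k)^{-s}\,\frac{N_{k,n}}{\omega}.\tag{2.2}$$

By a *rule* we mean a functional

$$Q(f)=\sum_{x\in X}\big(w_xf(x)+v_x\cdot\nabla f(x)\big),$$

where $X$ is finite, $w_x\in\mathbb R$, $v_x\perp x$ and $(w_x,v_x)\neq(0,0)$. A node is *active* if $w_x>0$ or $v_x\ne0$. We write $\mathcal Q_N$ for the set of rules with at most $N$ active nodes. It contains every rule (1.2) with at most $N$ nodes. The worst-case error is

$$e_s(Q)=\sup\big\{|I(f)-Q(f)|: f\in C^\infty(S^{n-1}),\ \|f\|_{\mathbb H^s}\le1\big\}\in[0,\infty].$$

For rules without gradient terms, this is the usual worst-case error, by density.

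For a polynomial $p$, the *energy* $\mathcal E_Q(p)$ is obtained by applying $Q$ to $p(x\cdot y)$ in both variables. By (2.1),

$$\mathcal E_Q(P_k)=\frac{\omega}{N_{k,n}}\sum_jQ(Y_{k,j})^2\ge0.$$

We call $p$ *positive definite* if it is a nonnegative combination of the $P_k$. Equivalently, all matrices $(p(x\cdot y))_{x,y\in X}$ are positive semidefinite (Schoenberg, 1942), so products of such polynomials are again positive definite. For positive definite $p$ and $Q(1)=1$, we have

$$\mathcal E_Q(p)\ge\int p\,d\mu.\tag{2.3}$$

If equality holds and $p$ has degree $r\ge1$, then $Q$ annihilates the harmonics of degree $r$.

Throughout, $u$ denotes the positive definite polynomial $u(t)=(1+t)/2$. We call a function $\Phi$ on $[-1,1]$ *absolutely monotone* if

$$\Phi=\sum_{j\ge0}a_ju^j,\qquad a_j\ge0,\qquad\sum_ja_j<\infty,\tag{2.4}$$

and we then put $\mathcal E_Q(\Phi)=\sum_ja_j\mathcal E_Q(u^j)\in[0,\infty]$. Without gradient terms, this equals $\sum_{x,y}w_xw_y\Phi(x\cdot y)$.

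The lower bound is expressed through a quadrature formula of Levenshtein. Write an integer $\tau\ge1$ as $\tau=2m-1+\varepsilon$ with $m\ge1$ and $\varepsilon\in\{0,1\}$, and set

$$D(\tau)=\binom{n+m-2+\varepsilon}{n-1}+\binom{n+m-2}{n-1}.$$

Given $N\ge3$, fix $\tau$ by $D(\tau)<N\le D(\tau+1)$. Let $p_0,p_1,\dots$ be the monic orthogonal polynomials of the measure $d\nu=(1-t)u^\varepsilon d\mu$. We use the following three published results.

**(A)** (Levenshtein, 1998, Thm. 5.39; see also Borodachov *et al.*, 2024, Secs. 2.2–2.4.) There are nodes $-1<t_1<\dots<t_m<1$ and positive numbers $\beta_i$ such that

$$L_N(p)=\frac{p(1)}N+\varepsilon\beta_0\,p(-1)+\sum_{i=1}^m\beta_i\,p(t_i)\tag{2.5}$$

equals $\int p\,d\mu$ for all polynomials of degree at most $\tau$. The node $t_m$ does not exceed the largest zero of $p_m$.

**(B)** (Cohn and Kumar, 2007, Thm. 3.1.) Let $\alpha\in\mathbb R$, and let $r_1<\dots<r_m$ be the zeros of $p_m+\alpha p_{m-1}$. For $i<m$, the product $(t-r_1)\cdots(t-r_i)$ is a positive combination of $p_0,\dots,p_i$.

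**(C)** (Delsarte *et al.*, 1977.) A subset of $S^{n-1}$ with $k$ inner products between distinct points has at most $D(2k)$ points. A spherical $(2k-1)$-design has at least $D(2k-1)$ points, and is antipodal in case of equality.

A finite set is a *sharp configuration* if, for some $k$, it has $k$ inner products between distinct points and is a spherical $(2k-1)$-design. Examples are regular polygons, regular simplices, cross polytopes, the icosahedron, and the minimal vectors of the $E_8$ and Leech lattices; see Cohn and Kumar (2007, Table 1).

Put $F_i(t)=(t-t_1)\cdots(t-t_i)$ and $F=F_m$. The first lemma belongs to the standard theory. We include its proof because we need the statement for $F$ itself.

**Lemma 2.1.** *We have $F=p_m+\alpha p_{m-1}$ with $\alpha\ge0$, and $F_0,\dots,F_m$ are positive definite.*

*Proof.* If $\deg q\le m-2$, then $(1-t)u^\varepsilon Fq$ has degree at most $\tau$ and vanishes at all nodes of (2.5). Hence $\int Fq\,d\nu=0$, and $F=p_m+\alpha p_{m-1}$ for some $\alpha$. At the largest zero of $p_m$, we have $F\ge0$ by (A) and $p_{m-1}>0$ by interlacing. Thus $\alpha\ge0$.

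In view of (B), it remains to show that each $p_i$ is positive definite. If $\varepsilon=0$, let $H=\sum_{k\le i}N_{k,n}P_k$. Then $\int qH\,d\mu=q(1)$ for $\deg q\le i$. If $\varepsilon=1$, keep only the terms with $k\equiv i \pmod 2$. Then $\int qH\,d\mu=(q(1)+(-1)^iq(-1))/2$ for $\deg q\le i+1$. In both cases $H$ is $\nu$-orthogonal to all polynomials of degree less than $i$, so $p_i$ is a positive multiple of $H$. □

For a nonnegative function $G$ and $N$ positive weights with sum one, omitting the off-diagonal terms gives $\sum w_xw_yG(x\cdot y)\ge G(1)/N$. This is the step that fails for real weights, and positive semidefiniteness of the matrix does not repair it. For instance, the tridiagonal $3\times3$ matrix with diagonal entries $1$ and neighbouring entries $1/\sqrt2$ is positive semidefinite, but annihilates $(1,-\sqrt2,1)$.

The next lemma provides a class of functions for which the inequality survives. Its trace argument goes back to Welch (1974). For $l=0$ and rules (1.2) with $N$ nodes, it follows from Vybíral (2020). The factor $u^l$ is handled by the classical representation of inner products through anticommuting matrices.

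**Lemma 2.2.** *Let $Q\in\mathcal Q_N$ with $Q(1)=1$. For every positive definite polynomial $p$ and every $l\in\mathbb N_0$,*

$$\mathcal E_Q(u^lp^2)\ge\frac{p(1)^2}{N}.\tag{2.6}$$

*Proof.* We may assume $p(1)=1$. Suppose first that $Q$ has no gradient terms. Choose unit vectors $\xi_x$, $x\in X$, in a Euclidean space with $\xi_x\cdot\xi_y=p(x\cdot y)$. For $1\le i\le n$, define

$$\gamma_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes\begin{pmatrix}1&0\\0&1\end{pmatrix}^{\otimes(n-i)}.$$

These matrices are symmetric and traceless, and $\gamma_i\gamma_j+\gamma_j\gamma_i=2\delta_{ij}\mathrm{Id}$. Therefore $T_x=\frac12(\mathrm{Id}+\sum_ix_i\gamma_i)$ is an orthogonal projection of rank $2^{n-1}$, and $\operatorname{tr}(T_xT_y)=2^{n-1}u(x\cdot y)$. It follows that

$$\Pi_x=\xi_x\xi_x^\top\otimes T_x^{\otimes l}$$

is an orthogonal projection of rank $d=2^{(n-1)l}$, with $\operatorname{tr}(\Pi_x\Pi_y)=d\,(u^lp^2)(x\cdot y)$. The symmetric matrix $A=\sum_xw_x\Pi_x$ thus satisfies $\operatorname{tr}A^2=d\,\mathcal E_Q(u^lp^2)$.

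Let $\Pi$ be the orthogonal projection onto the sum of the ranges of those $\Pi_x$ with $w_x>0$. Then $\operatorname{tr}\Pi\le Nd$. We have $\operatorname{tr}(\Pi_x\Pi)=d$ when $w_x>0$, and $\operatorname{tr}(\Pi_x\Pi)\le d$ when $w_x<0$. Hence $\operatorname{tr}(A\Pi)\ge d\sum_xw_x=d$. The Cauchy–Schwarz inequality now gives

$$d^2\le\operatorname{tr}A^2\cdot\operatorname{tr}\Pi\le Nd^2\,\mathcal E_Q(u^lp^2).$$

For a general rule, replace each nonzero gradient term by

$$\frac{f(x)-f(x_\delta)}{\delta},\qquad x_\delta=\frac{x-\delta v_x}{\|x-\delta v_x\|},\qquad\delta>0.$$

The resulting rule $Q_\delta$ has at most $N$ positive weights and satisfies $Q_\delta(1)=1$. As $\delta\to0$, it converges to $Q$ on every spherical harmonic. The energy of a polynomial involves only finitely many harmonics, so (2.6) passes to the limit. □

We can now prove the main inequality. For $N$ equal weights it is the bound of Boyvalenkov *et al.* (2016), which for sharp configurations is due to Cohn and Kumar (2007). We use their Newton interpolation scheme, together with the absolute monotonicity of the interpolation quotient (Cohn and Kumar, 2007, Prop. 2.2).

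A related result of Borodachov (2022) says that, for antipodal sharp configurations and those of even strength, the potential is maximal at the nodes. That statement concerns a fixed configuration, whereas all nodes and weights vary below.

**Theorem 2.3** (Universal optimality with real weights)**.** *Let $n\ge2$ and $N\ge3$, and let $\Phi$ be absolutely monotone. Every $Q\in\mathcal Q_N$ with $Q(1)=1$ satisfies*

$$\mathcal E_Q(\Phi)\ge L_N(\Phi).\tag{2.7}$$

*Equality holds if $Q(f)=N^{-1}\sum_{x\in X}f(x)$ for a sharp configuration $X$ of $N$ points. If $\Phi$ is not a polynomial, there are no other cases of equality.*

*Proof.* List the numbers $u(t_1),u(t_1),\dots,u(t_m),u(t_m)$, preceded by a single $0$ if $\varepsilon=1$, as $z_1,\dots,z_{\tau+1}$. Define

$$q_r=\prod_{i=1}^r(u-z_i),\qquad G=q_{\tau+1}=4^{-m}u^\varepsilon F^2.$$

Up to a positive constant, each $q_r$ is a product of factors $u$ and $F_i$. It is therefore positive definite by Lemma 2.1. From (2.3) and (A), we get

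$$\mathcal E_Q(q_r)\ge L_N(q_r),\qquad 0\le r\le\tau.\tag{2.8}$$

The polynomial $G$ vanishes at all nodes of (2.5) other than $1$. Lemma 2.2 with $p=F$ therefore yields

$$\mathcal E_Q(u^lG)\ge\frac{G(1)}N=L_N(u^lG),\qquad l\ge0.\tag{2.9}$$

Let $h_i$ be the complete homogeneous symmetric polynomial of degree $i$, with $h_0=1$ and $h_i=0$ for $i<0$. The divided difference of $z\mapsto z^j$ at $r+1$ points is $h_{j-r}$ evaluated at these points. Newton's formula with remainder thus reads

$$u^j=\sum_{r=0}^{\tau}h_{j-r}(z_1,\dots,z_{r+1})\,q_r+\sum_{l\ge0}h_{j-\tau-1-l}(z_1,\dots,z_{\tau+1})\,u^lG.\tag{2.10}$$

All coefficients are nonnegative, so $\mathcal E_Q(u^j)\ge L_N(u^j)$. Summing with the coefficients in (2.4) proves (2.7).

Next, let $X$ be a sharp configuration with $N$ points and $k$ inner products, and give its points equal weights. By (C), either $\tau=2k-1$, or $\tau=2k-2$ and $X$ is antipodal. In the functional $\mathcal E_Q-L_N$, the masses at $1$ cancel. In the first case, at most $2k$ point masses remain. In the second, at most $2k-1$ remain, since $-1$ is a common node. So the functional is supported on at most $\tau+1$ points and vanishes on polynomials of degree at most $\tau$. It is therefore zero, which gives equality in (2.7).

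Finally, suppose that equality holds and $\Phi$ is not a polynomial. Then $\mathcal E_Q(u^j)=L_N(u^j)$ for arbitrarily large $j$. Since $z_2>0$, the coefficients of $q_1,\dots,q_\tau$ and of $u^lG$ in (2.10) are positive when $j\ge\tau+1+l$. Hence equality holds in (2.8) for $1\le r\le\tau$ and in (2.9) for all $l$.

As $l\to\infty$, the function $u^lG$ and its first two derivatives tend to zero at each $t<1$. Computing the diagonal terms of the energy, we obtain

$$\frac{G(1)}N=G(1)\sum_xw_x^2+\Big(\frac l2G(1)+G'(1)\Big)\sum_x\|v_x\|^2+o(1).$$

Thus all $v_x$ vanish and $\sum_xw_x^2=1/N$. There are at most $N$ positive weights, and their sum is at least one. By Cauchy–Schwarz, there are exactly $N$ nodes, each of weight $1/N$.

Equality in (2.8) now shows that $X$ is a $\tau$-design. Equality in (2.9) for $l=0$ shows that all inner products of distinct nodes are zeros of $G$, because $G\ge0$. If $-1$ does not occur among them, there are at most $m$ inner products, and $X$ is sharp.

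If $-1$ does occur, then $\varepsilon=1$. For $x\in X$, the polynomial $y\mapsto(1-x\cdot y)F(x\cdot y)$ has degree $m+1\le\tau$, so its sum over $X$ does not depend on $x$. This sum is $2F(-1)\ne0$ if $-x\in X$, and zero otherwise. Hence $X$ is antipodal. It is then a $(2m+1)$-design with at most $m+1$ inner products, and is again sharp. □

To apply the theorem, we need the Sobolev kernel to be absolutely monotone. We derive this from the death process representation of Wright–Fisher diffusions (Tavaré, 1984), which was used for spherical Brownian motion by Mijatović *et al.* (2020).

**Lemma 2.4.** *For $s>(n-1)/2$, the function $\Phi_s$ is absolutely monotone and is not a polynomial.*

*Proof.* Fix a pole $y_0$ and regard functions of $t$ as functions of $x\cdot y_0$. On these,

$$\Delta=u(1-u)\,\partial_u^2+\tfrac{n-1}2(1-2u)\,\partial_u,$$

so $\Delta u^j=j\big(j+\frac{n-3}2\big)u^{j-1}-\lambda_ju^j$. Put $b_j=u^j/\int u^jd\mu$. Since $\int\Delta b_j\,d\mu=0$, we get

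$$\Delta b_j=\lambda_j(b_{j-1}-b_j),\qquad j\ge1.$$

Let $(Z_\theta)_{\theta\ge0}$ be the Markov chain that starts at $M\in\mathbb N$ and jumps from $j$ to $j-1$ at rate $\lambda_j$. The backward equation gives $e^{\theta\Delta}b_M=\mathbb E\,b_{Z_\theta}$. Let $\Theta$ be an independent Gamma variable with shape $s$ and scale one, so that $\mathbb Ee^{-\lambda\Theta}=(1+\lambda)^{-s}$. Then

$$\Phi^{(M)}:=\omega^{-1}(1-\Delta)^{-s}b_M=\omega^{-1}\,\mathbb E\,b_{Z_\Theta}\tag{2.11}$$

is a polynomial in $u$ with nonnegative coefficients. On the other hand,

$$\Phi^{(M)}(x\cdot y_0)=\int_{S^{n-1}}\Phi_s(x\cdot y)\,\omega^{-1}b_M(y\cdot y_0)\,\mathscr H^{n-1}(dy).$$

The probability densities $\omega^{-1}b_M(y\cdot y_0)$ concentrate at $y_0$, so $\Phi^{(M)}\to\Phi_s$ uniformly.

The coefficient sums $\Phi^{(M)}(1)$ are bounded. Along a subsequence, every coefficient therefore converges to some $a_j\ge0$, and $\Phi_s=\sum_ja_ju^j$ for $u<1$. Continuity and monotone convergence extend the identity to $u=1$. As all $\phi_k$ are positive, $\Phi_s$ is not a polynomial. □

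With $L=L_N(\Phi_s)>0$, define

$$E_*(N,s)=\omega-\frac1L,\qquad E_0(N,s)=\omega^2L-\omega.\tag{2.12}$$

**Corollary 2.5** (Optimal Bayesian quadrature)**.** *Let $n\ge2$, $N\ge3$, $s>(n-1)/2$ and $Q\in\mathcal Q_N$. Then*

$$e_s(Q)^2\ge E_*(N,s),\qquad\text{and}\qquad e_s(Q)^2\ge E_0(N,s)\quad\text{if }Q(1)=\omega.$$

*Equality holds if and only if $Q(f)=w\sum_{x\in X}f(x)$ for a sharp configuration $X$ of $N$ points, with $w=1/(NL)$ in the first bound and $w=\omega/N$ in the second.*

*Proof.* Put $S=Q(1)$. Expansion in spherical harmonics gives

$$e_s(Q)^2=\sum_{k,j}(1+\lambda_k)^{-s}\big((I-Q)(Y_{k,j})\big)^2=\omega-2S+\sum_k\phi_k\,\mathcal E_Q(P_k).$$

Each $u^j$ is a nonnegative combination of the $P_k$. By Lemma 2.4 and Tonelli's theorem, the last sum is therefore $\mathcal E_Q(\Phi_s)$.

If $S\le0$, then $e_s(Q)^2\ge\omega>E_*(N,s)$. If $S>0$, Theorem 2.3 applies to $Q/S$ and yields

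$$e_s(Q)^2\ge\omega-2S+S^2L=E_*(N,s)+L\,(S-1/L)^2.$$

Both bounds and their equality cases follow. □

If no sharp configuration with $N$ points exists, the bounds are not attained and we do not identify an optimal rule. This includes $(n,N)=(4,120)$, since the 600-cell is universally optimal for equal weights but is not sharp. The bounds nevertheless always have the correct order. The proof of this fact is given at the end of the paper.

**Proposition 2.6.** *For $n\ge2$ and $s>(n-1)/2$, there are $c,c'>0$ such that, for all $N\ge3$,*

$$cN^{-2s/(n-1)}\le E_*(N,s)\le E_0(N,s)\le c'N^{-2s/(n-1)}.$$

## 3. STEREOLOGICAL AND STOCHASTIC IMPLICATIONS

Take first $n=3$ and $N=12$. Then $F(t)=t^2-1/5$ and

$$L_{12}(p)=\tfrac1{12}\Big(p(1)+p(-1)+5p\big(\tfrac1{\sqrt5}\big)+5p\big(-\tfrac1{\sqrt5}\big)\Big).$$

Up to rotation, the only sharp configuration of this size is the icosahedron (Cohn and Kumar, 2007, Thm. 1.2). By Corollary 2.5, it is the unique optimal design for both $W_*^s$ and $W_0^s$, simultaneously for all $s>1$. In particular, the values

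$$E_*(12,2)\approx0.05052817,\qquad E_0(12,2)\approx0.05073216,$$

computed by Dare (2026) for the icosahedron, are global minima.

Gradients cannot lower these errors, but second derivatives can for large $s$. Applying the normalized icosahedral rule to $f+\eta\Delta f$ multiplies the contribution of degree $k$ to the squared error by $(1-\eta\lambda_k)^2$. For $s>3$ and small $\eta>0$, this is a strict improvement.

The optimality persists when the integrands come from convex bodies and the estimator is not linear. A *procedure with $N$ rays* chooses at most $N$ directions, each as a deterministic function of the earlier observations. In each direction it observes $\rho_K$ and $\nabla\rho_K$, that is, the boundary point and its tangent plane. It then returns an arbitrary function $\widehat V(K)$ of the observations.

Write $g_K=\rho_K^n$ and $\bar f=I(f)/\omega$, and let $B^n$ be the unit ball. The reduction to linear rules below follows Bakhvalov (1971).

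**Proposition 3.1.** *Let $n\ge2$, $N\ge3$, $s>(n-1)/2$ and $0<r_0<r_1$. Suppose that a procedure with $N$ rays satisfies*

$$|\widehat V(K)-V(K)|\le C\,\|g_K-\bar g_K\|_{\mathbb H^s}\tag{3.1}$$

*for all convex bodies with smooth radial function and $r_0B^n\subset K\subset r_1B^n$. Then $C\ge\sqrt{E_0(N,s)}/n$. If a sharp configuration of $N$ points exists, its Nucleator with weights $\omega/N$ satisfies (3.1) with this constant.*

*Proof.* Apply the procedure to the centred ball of radius $a\in(r_0,r_1)$, and let $X$ be the set of directions used. By (3.1), the output is the volume of this ball.

Let $f$ be smooth, with $f=0$ and $\nabla f=0$ on $X$. For small $\delta>0$, the body with $g_K=a^n+\delta f$ has positive curvature and belongs to the stated class. It produces the same observations as the ball, so (3.1) gives

$$|I(f)|\le nC\,\|f-\bar f\|_{\mathbb H^s}.$$

By the Hahn–Banach theorem, the restriction of $I$ to these functions extends to a linear functional $\ell$ on $C^\infty(S^{n-1})$ satisfying the same bound. The functional $Q=I-\ell$ vanishes whenever the values and gradients on $X$ vanish, so it is a rule in $\mathcal Q_N$. Moreover, $Q(1)=\omega$ and $e_s(Q)\le nC$. Corollary 2.5 gives the lower bound.

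For the last assertion, apply the optimal normalized rule to $g_K-\bar g_K$. □

For twelve rays in $\mathbb R^3$ and $s=2$, the best constant in (3.1) is thus Dare's constant $0.0750793$, to the digits shown.

We next consider rotational designs. Let $R$ be Haar distributed on $\mathrm{SO}(n)$, and let $Q$ be a rule (1.2) with $\sum_xw_x=\omega$. The estimator

$$\widehat V_Q=\frac1n\sum_{x\in X}w_x\,g_K(Rx)$$

is unbiased. Its variance is determined by the spherical covariogram $C_K(x\cdot y)=\mathbb E[g_K(Rx)g_K(Ry)]$, through

$$\operatorname{Var}\widehat V_Q=\frac1{n^2}\sum_{x,y\in X}w_xw_y\,C_K(x\cdot y)-V(K)^2;\tag{3.2}$$

compare Gual-Arnau and Cruz-Orive (2000). For two families of ellipsoids, this variance can be minimized for each individual body, by a design that does not depend on the axis lengths.

**Theorem 3.2** (Minimal variance for ellipsoids)**.** *Let $n\ge2$, and let $K\subset\mathbb R^n$ be an ellipsoid that is not a ball. Consider rules (1.2) with $\sum_xw_x=\omega$ and at most $N$ positive weights.*

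*(i) Let $K$ be a prolate spheroid with a focus at the origin, and suppose that a sharp configuration of $N\ge3$ points exists. Then $\operatorname{Var}\widehat V_Q$ is minimal exactly for the equally weighted sharp configurations of $N$ points.*

*(ii) Let $K$ be centred at the origin, and let the nodes lie on distinct lines through the origin. Let $N\ge n$, and suppose that there are $N$ unit vectors with*

$$(x\cdot y)^2=\kappa:=\frac{N-n}{n(N-1)}\qquad\text{for }x\ne y.$$

*Then $\operatorname{Var}\widehat V_Q$ is minimal exactly for such systems with equal weights.*

*Proof.* (i) We have $\rho_K(x)=b/(1-a\cdot x)$ with $b>0$ and $0<\|a\|<1$. Hence

$$g_K(x)=\frac{b^n}{(n-1)!}\int_0^\infty r^{n-1}e^{-r}e^{r\,a\cdot x}\,dr.$$

The function $z\mapsto\mathbb Ee^{a\cdot Rz}$ is a power series in $\|z\|^2$ with positive coefficients, and

$$\|rx+r'y\|^2=(r-r')^2+4rr'\,u(x\cdot y).$$

By Tonelli's theorem, $C_K$ is a power series in $u$ with positive coefficients, whose sum is $C_K(1)<\infty$. The claim follows from (3.2) and Theorem 2.3, applied to $Q/\omega$.

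(ii) For a positive definite, nonscalar matrix $A$, we have

$$g_K(x)=(x^\top Ax)^{-n/2}=\frac1{\Gamma(n/2)}\int_0^\infty r^{n/2-1}e^{-r\,x^\top Ax}\,dr.$$

With $t=x\cdot y$, there are orthonormal vectors $y_1,y_2$ such that

$$rxx^\top+r'yy^\top=\frac{r+r'+\delta}2\,y_1y_1^\top+\frac{r+r'-\delta}2\,y_2y_2^\top,\qquad\delta^2=(r-r')^2+4rr't^2.$$

Put $\zeta_i=(Ry_i)^\top ARy_i$. The distribution of $(\zeta_1,\zeta_2)$ does not depend on the orthonormal pair, and in particular is exchangeable. Therefore

$$\mathbb E\,e^{-r(Rx)^\top ARx-r'(Ry)^\top ARy}=\mathbb E\Big[e^{-(r+r')(\zeta_1+\zeta_2)/2}\cosh\frac{\delta(\zeta_1-\zeta_2)}2\Big].$$

Since $\zeta_1\ne\zeta_2$ with positive probability, expansion of the hyperbolic cosine gives $C_K(t)=\sum_jc_jt^{2j}$ with all $c_j>0$ and $\sum_jc_j<\infty$.

Rescale $Q$ so that $Q(1)=1$, and put $L'(p)=p(1)/N+(1-1/N)\,p(\sqrt\kappa)$. As $\kappa\le1/n$, the polynomial $t^2-\kappa$ is positive definite. By (2.3),

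$$\mathcal E_Q(t^2-\kappa)\ge\frac1n-\kappa=\frac{1-\kappa}N=L'(t^2-\kappa).$$

For $j\ge1$, with the convention $0^0=1$,

$$t^{2j}=\kappa^j+j\kappa^{j-1}(t^2-\kappa)+\sum_{l=0}^{j-2}(j-1-l)\,\kappa^{j-2-l}\big(t^l(t^2-\kappa)\big)^2.$$

Lemma 2.2 applies to each square, so $\mathcal E_Q(t^{2j})\ge L'(t^{2j})$ for all $j$. The systems in the statement attain all these bounds, and hence minimize (3.2).

Any other minimizer must also attain every bound, because all $c_j$ are positive. Letting $j\to\infty$ gives $\sum_xw_x^2=1/N$. As in Theorem 2.3, this forces $N$ nodes of weight $1/N$. Equality for $j\le2$ then gives $\sum_{x\ne y}((x\cdot y)^2-\kappa)^2=0$. □

In $\mathbb R^3$, part (i) applies to $N=3,4,6,12$. Part (ii) applies to three orthogonal lines, the four diagonals of a cube and the six axes of the icosahedron. The restriction to distinct lines costs nothing, because opposite rays of a centred ellipsoid have equal length. We make no claim for other positions of the reference point.

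It remains to establish the order of the bounds in (2.12).

*Proof of Proposition 2.6.* We first show that

$$L_N(u^j)\ge\int u^j\,d\mu,\qquad j\ge0.\tag{3.3}$$

The polynomial $u^\varepsilon F$ has degree at most $\tau$, so $\int u^\varepsilon F\,d\mu=F(1)/N$. The polynomial $H=(F(1)-F)/(1-t)$ is monic of degree $m-1$. By Lemma 2.1,

$$\frac{F(1)^2}N-\int u^\varepsilon F^2\,d\mu=\int FH\,d\nu=\alpha\int p_{m-1}^2\,d\nu\ge0.$$

Hence $\int u^lG\,d\mu\le\int G\,d\mu\le G(1)/N=L_N(u^lG)$ for all $l$. Together with (A) and (2.10), this proves (3.3).

Under $\mu$, the variable $u$ has a Beta distribution with both parameters equal to $(n-1)/2$. Thus $b_j(1)$ is increasing and of order $j^{(n-1)/2}$. Let $J$ be the least integer with $b_J(1)\ge2N$, so that $J=O(N^{2/(n-1)})$. By (3.3), $L_N(b_j)\ge1$ for all $j$. For $j\ge J$, we also have $L_N(b_j)\ge b_j(1)/N\ge2$. From (2.11) we obtain

$$\omega L_N(\Phi^{(M)})-1\ge\mathbb P(Z_\Theta\ge J).$$

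Let $M\ge2J$ and $\theta_0=J/(2\lambda_{2J})=1/(4(2J+n-2))$. To fall below $J$, the chain must make more than $J$ jumps from states not exceeding $2J$. The expected number of such jumps up to time $\theta_0$ is at most $\theta_0\lambda_{2J}=J/2$. By Markov's inequality, $\mathbb P(Z_{\theta_0}\ge J)\ge1/2$, and so

$$\mathbb P(Z_\Theta\ge J)\ge\tfrac12\,\mathbb P(\Theta\le\theta_0)\ge\frac{\theta_0^s}{2e\,\Gamma(s+1)}.$$

Letting $M\to\infty$ shows that $E_0(N,s)$ is at least a constant multiple of $N^{-2s/(n-1)}$.

For the upper bound, choose $N$ points with fill distance $O(N^{-1/(n-1)})$. Their normalized weights have squared error $O(N^{-2s/(n-1)})$ by Dare (2026, Cor. 2.2), and this error is at least $E_0(N,s)$ by Corollary 2.5. The bounds for $E_*$ follow from the identity $E_*=\omega E_0/(\omega+E_0)$. □

## DATA AVAILABILITY

The only numerical values used are quoted from Dare (2026). No proof depends on them.
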